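# ON THE HIGHEST EFFICIENCY INDEX OF TWO-STEP NEWTON-TYPE METHODS FOR SCALAR EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much the choice of the approximate derivative can accelerate the two-step Newton-type methods of Argyros and Hilout on scalar analytic equations. The approximate derivative may use, with unlimited memory, the values of the function at all points produced by the method and a fixed number of its derivatives at the main iterates. For every such choice we prove a lower error bound at nondegenerate zeros of almost every function, in the sense of a Gaussian measure. An explicit choice attains the corresponding order; on one curve of parameters it needs complex arithmetic. With two function values per step, the highest order is $2+\sqrt2$, $3$, $(5+\sqrt{33})/4$ or $1+\sqrt2$, according to the parameters. For the Ezquerro–Hernández parameters with $\alpha<1$, no such choice reaches the efficiency index of the secant method.

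2020 *Mathematics Subject Classification*: 65H05, 65Y20.

*Key words and phrases*: two-step Newton-type method, efficiency index, R-order, iteration with memory, lower bound, Hermite interpolation.

## 1. Introduction

This study concerns the speed with which a solution $x^\star$ of $F(x)=0$ can be approximated by the two-step Newton-type method (TSNTM):

$$
z_n=x_n-\alpha A_n^{-1}F(x_n),\qquad x_{n+1}=x_n-A_n^{-1}\bigl(\beta F(x_n)+\gamma F(z_n)\bigr)\qquad(n\ge0).\tag{1.1}
$$

Throughout, the parameters satisfy

$$
0<\alpha\le1,\qquad \gamma>0,\qquad \beta=1-(1-\alpha)\gamma .\tag{1.2}
$$

A method of order $p$ that needs $q$ new values per step has efficiency index $EP=p^{1/q}$. The choice $A_n=F'(x_n)$, $\gamma=\alpha^{-2}$ gives the third order methods of Ezquerro and Hernández [5]. Their index $\sqrt[3]3$ exceeds that of Newton's method, but falls short of the index $(1+\sqrt5)/2$ of the secant method. Prompted by the suggestion to save a value by approximating $F'(x_n)$, Argyros and Hilout [2] introduced (1.1) with a general $A_n$ and proved semilocal convergence theorems in Banach spaces. They did not determine the index that this freedom makes possible.

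Particular divided differences have been used for $A_n$ in [1], [4], and, for $\alpha=\gamma=1$, in [8], where the order is $1+\sqrt2$. The general limits on order of Brent, Winograd and Wolfe [3] and of Kung and Traub [6] allow order $4$ for two function values. They do not take into account that the same $A_n$ must serve both substeps of (1.1). Here we find the exact limit for scalar equations.

Fix $s\ge1$. At step $n$ we evaluate $F,F',\dots,F^{(s-1)}$ at $x_n$, choose the *slope* $A_n$ from all values obtained so far, and evaluate $F(z_n)$. Thus $q=s+1$. Let $\rho$ be the largest real root of the following polynomial.

| Case | Parameters | Polynomial |
|---|---|---|
| (A) | $\alpha=\gamma=1$ | $t^2-(s+3)t+2$ |
| (B) | exactly one of $\alpha,\gamma$ is $1$ | $t-(s+2)$ |
| (C), $s=1$ | $\alpha\ne1$ and $\alpha\gamma=1$ | $2t^2-5t-1$ |
| (C), $s\ge2$ | $\alpha\neq1$, and $\alpha^s\gamma=1$ or $\alpha\gamma^s=1$ | $t^3-(s+2)t^2+t-1$ |
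| (D) | all other parameters | $t^2-(s+1)t-1$ |

We show that every measurable choice of slopes satisfies $|x_n-x^\star|\ge\exp(-C\rho^n)$ for almost every analytic $F$, whenever the run stays in the domain and converges to a zero with $F'(x^\star)F''(x^\star)\ne0$. The errors need not decrease monotonically, and $A_n$ need not be close to $F'(x_n)$. We also construct slopes for which the R-order, understood as $\liminf(-\log|x_n-x^\star|)^{1/n}$, is at least $\rho$. For real equations these slopes are real, except possibly when $\alpha\gamma=1\neq\alpha$.

Perturbing $F$ without changing the values already computed is the classical way of limiting order [3], and conditioning a Gaussian measure on adaptive information is standard [10]. Tuning a parameter by interpolation of old values goes back to Traub [9]; see also [7]. The additional difficulty here is that the effects of a perturbation on $x_{n+1}$ and on $x^\star$ can cancel, and that a method may spend earlier steps preparing such a cancellation.

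The lower bounds are proved in Section 2, and the optimal slopes are constructed in Section 3. Section 4 contains the resulting efficiency indices. Two proofs are deferred to the Appendix.

## 2. Lower error bounds for (TSNTM)

Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$, and set

$$
\{\mu,\nu\}=\{1-\alpha,\ 1-1/\gamma\},\qquad c=\frac\gamma\alpha=\frac1{(1-\mu)(1-\nu)} .
$$

Both $\mu$ and $\nu$ vanish in case (A), exactly one does in case (B), and neither does in cases (C), (D). When $\mu\nu\neq0$, case (C) occurs precisely if

$$
c(1-\mu)^{s+1}=1\tag{2.1}
$$

for at least one of the two labellings of $\mu,\nu$. In case (C) we have $0<\mu,\nu<1$, and $\mu=\nu$ exactly when $s=1$. Square brackets denote divided differences.

We first describe one step.

**Lemma 2.1.** *Let $F$ be analytic, $F(0)=0$ and $F(x)\ne0$. Let $z,x_+$ be obtained from $x$ by one step of (TSNTM) with slope $A$, and put $r=z/x$. Then*

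$$
\frac{x_+}{x}=c\left\{(r-\mu)(r-\nu)+\frac{F[0,x,z]}{F[0,x]}\,r(1-r)^2x\right\},\qquad \frac\gamma A=\frac{c(1-r)}{F[0,x]} .\tag{2.2}
$$

*Proof.* We have $A^{-1}=(x-z)/(\alpha F(x))$, which is the second formula. It gives
$$\frac{x_+}x=1-\frac{1-r}\alpha\left(\beta+\gamma\frac{F(z)}{F(x)}\right),\qquad\text{where}\quad \frac{F(z)}{F(x)}=r-\frac{F[0,x,z]}{F[0,x]}\,r(1-r)x.$$
By (1.2), $1-(1-r)(\beta+\gamma r)/\alpha=c(r-\mu)(r-\nu)$. ∎

We now specify the admissible slopes. Fix $x_0$ and finitely many starting nodes. The *nodes* $w_0,w_1,\dots$ are the starting nodes, followed by $x_0$ repeated $s$ times, $z_0$, $x_1$ repeated $s$ times, $z_1$, and so on. Put

$$
d_j=F[w_0,\dots,w_j],\qquad \omega_j(t)=\prod_{i<j}(t-w_i),\qquad P_j=\sum_{i<j}d_i\omega_i .
$$

An *$s$-rule* gives each $A_n\in\mathbb K\setminus\{0\}$ as a Borel function of $d_0,\dots,d_{j-1}$, where $j$ is the position of $z_n$. The function may depend on $n$, on $x_0$ and on the starting nodes. These coefficients determine all values computed before $F(z_n)$. Note that every $w_j$ is a function of $d_0,\dots,d_{j-1}$.

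Let $\mathcal D=\{t\in\mathbb K:|t|\le1/2\}$. Let $F_0$ be holomorphic in the unit disc, with Taylor coefficients in $\mathbb K$, and let $\varepsilon>0$. We consider

$$
F(t)=F_0(t)+\varepsilon\sum_{k\ge0}\zeta_kt^k,\tag{2.3}
$$

where the $\zeta_k$ are independent standard Gaussian variables in $\mathbb K$. Almost surely $F$ is holomorphic in the unit disc. By Cauchy's formula, its divided differences of order $j$ on $\mathcal D$ are then bounded by $C^{j+1}$. In this section and in the Appendix, $C$ denotes varying constants that may depend on $F$ and on the rule, but not on $j$ or $n$.

The next lemma is the only probabilistic ingredient (see Appendix).

**Lemma 2.2.** *Fix an $s$-rule. Let $H_j$ be polynomials of degree at most $j+1$ whose coefficients are Borel functions of $d_0,\dots,d_{j-1}$. Almost surely, if all nodes lie in $\mathcal D$, then $|H_j'(d_j)|\le C^{j+1}|H_j(d_j)|$ for all $j$.*

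The remaining assertions of this section hold almost surely under the hypothesis

$(\mathcal H)$ all nodes lie in $\mathcal D$, and $x_n,z_n$ tend to a zero $x^\star$ with $F'(x^\star)F''(x^\star)\ne0$.

Having fixed $F$, we translate the variable so that $x^\star=0$. Put

$$
r_n=\frac{z_n}{x_n},\qquad \kappa_n=\frac{F[0,x_n,z_n]}{F[0,x_n]},\qquad \kappa=\lim\kappa_n=\frac{F''(0)}{2F'(0)}\ne0 .
$$

The *level* of a node $w$ is $-\log|w|\ge0$. Let $a_n,b_n$ be the levels of $x_n,z_n$. The nodes listed before the $s$ copies of $x_n$ are *old* at step $n$. Let $\Omega_n(t)$ be the product of $t-w$ over the old nodes, $S_n$ the sum of their levels, and $M_n$ their largest level. Thus $S_{n+1}=S_n+sa_n+b_n$.

Step $n$ is *contracting* if $|x_{n+1}|\le e^{-n}|x_n|$. From now on $n$ is large, and limits are taken along the indices under discussion.

**Lemma 2.3.** *No node is a zero of $F$, and*

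$$
a_n\le S_n+O(n),\qquad b_n\le S_n+sa_n+O(n),\qquad 2M_n\le S_n+O(n).\tag{2.4}
$$

*Along contracting steps, $\operatorname{dist}(r_n,\{\mu,\nu\})\to0$. Along those with $a_n\ge n^2/2$,*

$$
|x_{n+1}|\ge C^{-n}e^{-S_n-sa_n}|\Delta_n|,\tag{2.5}
$$

*where*

$$
\Delta_n=1-c(1-r_n)^{s+1}\bigl(1-\kappa x_n+o(x_n)\bigr)\frac{\Omega_n(z_n)}{\Omega_n(0)} .\tag{2.6}
$$

*Proof.* Lemma 2.2 with $H_j(d)=P_j(w_j)+d\,\omega_j(w_j)$ gives

$$
|\omega_j(w_j)|\le C^{j+1}|F(w_j)|.\tag{2.7}
$$

Applied at the first occurrence of a node, this shows that $F$ does not vanish there.

If $|w_j|\le\frac12\min_{i<j}|w_i|$, then (2.7) and $|F(w_j)|\le C|w_j|$ give $|w_j|\ge C^{-j-1}\prod_{i<j}|w_i|$. In the opposite case this inequality is trivial. So the level of $w_j$ is at most the sum of the preceding levels plus $O(j+1)$. All of (2.4) follows.

The last term in the braces of (2.2) equals $\kappa_nz_n(1-r_n)^2$. Along contracting steps we therefore have $|(r_n-\mu)(r_n-\nu)|=o(1+|r_n|^2)$. Hence $r_n$ is bounded and approaches $\{\mu,\nu\}$, and $A_n^{-1}$ is bounded.

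Let $j$ be the position of $z_n$. Apply Lemma 2.2 to

$$
H_j(d)=P_j(X(d))+d\,\omega_j(X(d)),\qquad X(d)=x_n-\frac{\beta F(x_n)+\gamma\bigl(P_j(z_n)+d\,\omega_j(z_n)\bigr)}{A_n}.
$$

Here $X(d_j)=x_{n+1}=w_{j+1}$, so $H_j(d_j)=F(x_{n+1})-d_{j+1}\omega_{j+1}(x_{n+1})$. By (2.7), this has modulus at most $C^n|x_{n+1}|$. Consequently,

$$
|H_j'(d_j)|=\bigl|\omega_j(x_{n+1})-\gamma A_n^{-1}P_{j+1}'(x_{n+1})\,\omega_j(z_n)\bigr|\le C^n|x_{n+1}| .
$$

The polynomials $\omega_j$ and $P'_{j+1}$ have Lipschitz constants at most $C^n$ on $\mathcal D$. After enlarging $C$ we get

$$
\bigl|\omega_j(0)-\gamma A_n^{-1}P_{j+1}'(0)\,\omega_j(z_n)\bigr|\le C^n|x_{n+1}| .\tag{2.8}
$$

Since $r_n$ is bounded, (2.4) gives $S_{n+1}\ge3a_n-O(n)$. Differentiating $F(t)-P_{j+1}(t)=\Omega_{n+1}(t)F[w_0,\dots,w_j,t]$, we obtain

$$
|F'(0)-P'_{j+1}(0)|\le C^ne^{M_{n+1}-S_{n+1}}\le C^ne^{-S_{n+1}/2}\le C^n|x_n|^{3/2}=o(|x_n|).
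$$

Insert this, the second formula in (2.2), and $\omega_j(t)=\Omega_n(t)(t-x_n)^s$ into (2.8). The result is (2.5). ∎

Write $X\preceq Y$ for $X\le Y+Cn^2$, and $X\simeq Y$ when also $Y\preceq X$. Call $n$ a *record* if $a_n\ge M_n+n^2$. If $n+1$ is a record, then step $n$ is contracting. Set

$$W_n=S_n+(s+1)a_n.$$

**Lemma 2.4.** *In cases (C) and (D) the following hold.*

(a) *If step $n$ is contracting, then $b_n=a_n+O(1)$ and $W_{n+1}\simeq W_n+(s+1)a_{n+1}$.*

(b) *Always $W_{n+1}\preceq(s+2)W_n$. If $n+1$ is not a record, then $W_{n+1}\preceq\frac{s+3}2W_n$.*

(c) *In case (D) with $s=1$, if $n$ and $n+2$ are records and $n+1$ is not, then $W_{n+2}\preceq5W_n+2W_{n-1}$.*

*Proof.* Part (a) follows from Lemma 2.3, because $\mu\nu\ne0$.

For a contracting step we have $a_{n+1}\preceq S_{n+1}\simeq W_n$. If moreover $n+1$ is not a record, then $a_{n+1}\preceq M_{n+1}\preceq W_n/2$. Together with (a), this proves (b) for such steps. For any other step $a_{n+1}\preceq a_n$, so

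$$W_{n+1}\preceq2S_n+(3s+1)a_n\le\tfrac{s+3}2W_n.$$

Part (c) is proved in the Appendix. ∎

We can now prove the main lower bound.

**Theorem 2.5.** *Assume (1.2), and fix $s\ge1$, the starting data and an $s$-rule. For almost every function (2.3), if $(\mathcal H)$ holds, then there is a constant $C$ such that*

$$
|x_n-x^\star|\ge\exp(-C\rho^n)\qquad(n\ge0).
$$

*Proof.* Call an inequality for a nonnegative sequence $V_n$ *admissible* if it has the form

$$
V_{n+1}\preceq\sum_{i=0}^3\theta_iV_{n-i},\qquad\theta_i\ge0,\quad\sum_{i=0}^3\theta_i\rho^{-i-1}\le1 .
$$

Suppose that for each large $n$ one of finitely many admissible inequalities holds. Then $\max_{k\le n}\rho^{-k}V_k$ increases by at most $Cn^2\rho^{-n}$ at step $n$, so $V_n=O(\rho^n)$. In each case we find such a sequence with $V_n\ge a_n$.

*Case (A).* Put $V_n=S_n+(\rho-2)a_n$. We have $S_{n+1}\preceq2S_n+2sa_n$ and $\rho(\rho-2)=(s+1)\rho-2$. Hence $V_{n+1}\preceq\rho V_n$ whenever

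$$
a_{n+1}\preceq S_n+(s+1)a_n.\tag{2.9}
$$

By (2.2),

$$
x_{n+1}=z_n\psi_n,\qquad\psi_n=r_n\bigl(1-\kappa_n(2x_n-z_n)\bigr)+\kappa_nx_n .\tag{2.10}
$$

If $|\psi_n|\ge e^{-n}|x_n|$, then (2.9) follows from (2.4). Suppose that $|\psi_n|<e^{-n}|x_n|$. Then step $n$ is contracting and $r_n=-\kappa x_n(1+o(1))$, so

$$
a_{n+1}\preceq S_{n+1}\simeq S_n+(s+2)a_n.\tag{2.11}
$$

This gives (2.9) if $a_n<n^2$. Assume therefore that $a_n\ge n^2$.

Suppose first that $|x_n|\le e^{-n}|x_k|$ for all $k<n$. By (2.10), $|z_k|\ge C^{-1}\min\{|x_k|,|x_{k+1}|\}$ for all $k$. Also $x_n/z_{n-1}=\psi_{n-1}\to0$, because step $n-1$ is contracting. Thus the sum of $|x_n/w|$ over the old nodes tends to $0$. As $z_n=O(x_n^2)$, we get $\Omega_n(z_n)/\Omega_n(0)=1+o(x_n)$. Hence $\Delta_n=-s\kappa x_n+o(x_n)$, and (2.5) gives (2.9).

Suppose instead that $a_k>a_n-n$ for some $k<n$. By (2.10) the sequence $z_k^2/x_k$ is bounded, so $b_k\ge a_k/2-O(1)$. Therefore

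$$S_n\ge S_k+sa_k+b_k\succeq(s+\tfrac32)a_n\ge(\rho-s)a_n.$$

The last inequality holds because $\rho-s=1+\sqrt2$ for $s=1$, and $\rho-s<3$ for all $s$. Now (2.11) yields

$$
V_{n+1}\preceq(\rho-1)\bigl(S_n+(s+2)a_n\bigr)=\rho V_n-\bigl(S_n-(\rho-s)a_n\bigr)\preceq\rho V_n .
$$

*Case (B).* Label the roots so that $\mu=0$, and put $V_n=S_n+sa_n$.

If $|r_n|\le|\nu|/2$, then (2.2) and (2.4) give $a_{n+1}\preceq b_n\preceq V_n$. Hence $V_{n+1}=V_n+b_n+sa_{n+1}\preceq(s+2)V_n$.

Otherwise $b_n\preceq a_n$. Since $(s+1)a_n\preceq V_n$, we obtain

$$V_{n+1}\preceq(s+1)S_{n+1}\preceq(s+1)(V_n+a_n)\preceq(s+2)V_n.$$

In the remaining cases we take $V_n=W_n$. If $n+1-k$ is not a record, where $0\le k\le3$, then Lemma 2.4(b) gives

$$
W_{n+1}\preceq\tfrac12(s+3)(s+2)^kW_{n-k}.\tag{2.12}
$$

*Case (D).* Suppose that $n$ and $n+1$ are records. Then $\Omega_n(z_n)/\Omega_n(0)\to1$. Since (2.1) fails for both labellings, $|\Delta_n|$ is bounded away from $0$. So $a_{n+1}\preceq W_n-a_n$. Lemma 2.4(a), applied at steps $n$ and $n-1$, gives the admissible inequality

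$$W_{n+1}\preceq(s+1)W_n+W_{n-1}.$$

For $s\ge2$ we have $\rho^2>(s+1)^2+1\ge\frac12(s+3)(s+2)$. Hence (2.12) is admissible for $k=0,1$, and this covers all other $n$.

For $s=1$, (2.12) is admissible for $k=0$. If neither $n$ nor $n-1$ is a record, then $W_{n+1}\preceq12W_{n-2}$, and $12<\rho^3$. The only pattern left is that $n-1$ and $n+1$ are records and $n$ is not. It is covered by Lemma 2.4(c), since $\rho^3=5\rho+2$.

*Case (C), $s=1$.* Since $\rho^2>7$ and $\rho^3>18$, (2.12) is admissible for $k\le2$. So let $n-1,n,n+1$ be records. Then $M_n\simeq a_{n-1}$.

If $a_n<2M_n+n^2$, then $W_n\preceq W_{n-1}+4a_{n-1}\preceq\frac73W_{n-1}$. Hence $W_{n+1}\preceq7W_{n-1}$, which is admissible.

If $a_n\ge2M_n+n^2$, we claim that $a_{n+1}\preceq S_n+\frac32a_n$. This is clear from (2.4) when $a_{n+1}\le2a_n+n$. Otherwise (2.2) gives

$$(r_n-\mu)^2=-\mu(1-\mu)^2\kappa x_n(1+o(1)).$$

Moreover, $\Omega_n(z_n)/\Omega_n(0)=1+O(n|x_n|e^{M_n})=1+o(|x_n|^{1/2})$. By (2.1),

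$$\Delta_n=\frac{2(r_n-\mu)}{1-\mu}+o(|x_n|^{1/2}),$$

so $|\Delta_n|\ge C^{-1}|x_n|^{1/2}$, and the claim follows from (2.5). Lemma 2.4(a) turns it into the admissible inequality $W_{n+1}\preceq\frac52W_n+\frac12W_{n-1}$.

*Case (C), $s\ge2$.* Here $\rho=s+2-\rho^{-1}+\rho^{-2}\ge\frac{15}{16}(s+2)$, and $\frac{s+3}{2(s+2)}\le\frac58<(\frac{15}{16})^4$. So (2.12) is admissible for $k\le3$, and we may assume that $n-2,\dots,n+1$ are records.

Using only that $n-1,n,n+1$ are records, we show that

$$
a_{n+1}\preceq W_n-a_{n-1}.\tag{2.13}
$$

This is clear if $a_{n+1}\le2a_n$, since $a_{n-1}\le S_n$. Otherwise, as $\mu\ne\nu$, (2.2) gives $r_n=\mu+O(x_n)$ for a suitable labelling. If (2.1) fails for this labelling, then $|\Delta_n|$ is bounded away from $0$, and (2.13) follows. If (2.1) holds, then

$$
\Delta_n=1-\prod_{w\ \mathrm{old}}\Bigl(1-\frac{z_n}w\Bigr)+O(x_n)=\frac{\mu x_n}{x_{n-1}}\Bigl(s+\frac1{r_{n-1}}+o(1)\Bigr).
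$$

The number $r_{n-1}$ is close to $\mu$ or $\nu$, both of which are positive. Thus $|\Delta_n|\ge C^{-1}|x_n/x_{n-1}|$, and (2.5) again gives (2.13).

By (2.13) and Lemma 2.4(a),

$$W_{n+1}\preceq(s+2)W_n-W_{n-1}+W_{n-2}.$$

The same holds with $n-1$ in place of $n$. Dividing that inequality by $s+2$ and adding, we get

$$
W_{n+1}\preceq\Bigl(s+2-\frac1{s+2}\Bigr)W_n+\frac{s+1}{s+2}W_{n-2}+\frac1{s+2}W_{n-3}.
$$

This is admissible, because $\rho^n$ satisfies it with equality. ∎

## 3. Local convergence analysis of (TSNTM) with optimal slopes

Label the roots so that $\mu=0$ in cases (A), (B), and so that (2.1) holds in case (C). In case (D) either labelling will do. Take $x_0$ as the only starting node; this costs the single additional value $F^{(s)}(x_0)$.

Let $Q_n$ be the Hermite interpolant of all values known before $A_n$ is chosen, and let $\xi_n$ be its zero nearest to $x_n$. Let $\hat r_n$ be the solution nearest to $\mu$ of

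$$
\alpha Q_n(x_n)=(1-r)\bigl\{\beta Q_n(x_n)+\gamma Q_n\bigl(\xi_n+r(x_n-\xi_n)\bigr)\bigr\}.\tag{3.1}
$$

Define

$$
A_n=\frac{\alpha F(x_n)}{(1-\hat r_n)(x_n-\xi_n)} .\tag{3.2}
$$

Then $z_n=\xi_n+\hat r_n(x_n-\xi_n)$. Equation (3.1) says that the step applied to $Q_n$ would land exactly on $\xi_n$. In cases (A) and (B) we have $\beta=\alpha$, so $\hat r_n=0$ and $z_n=\xi_n$. We stop if $F$ vanishes at a node.

We need a lemma on scalar sequences.

**Lemma 3.1.** *Let $\mathcal M$ be a finite set of bounded sequences $(m_k)_{k\ge0}$ with $m_k\ge1$ and $\sum m_k\rho^{-k}\ge\rho$. Let $u_n>0$ satisfy $u_0<1$, $u_{n+1}\le u_n/2$, and*

$$u_{n+1}\le C^n\max_{m\in\mathcal M}\prod_{k=0}^nu_{n-k}^{m_k}\qquad(n\ge1).$$

*Then $u_n\to0$ with R-order at least $\rho$.*

*Proof.* Fix $1<\tau<\tau'<\rho$, and choose $N$ with $\sum_{k\le N}m_k\tau^{-k}\ge\tau'$ for all $m\in\mathcal M$. Put $v_n=-\log u_n>n\log2$. The sums $\sum_{k\le n}m_kv_{n-k}$ grow at least quadratically, so they absorb the term $n\log C$. For large $n$ we obtain

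$$v_{n+1}\ge\frac\tau{\tau'}\min_{m\in\mathcal M}\sum_{k\le N}m_kv_{n-k}.$$

Induction gives $v_n\ge\delta\tau^n$ for some $\delta>0$. ∎

**Theorem 3.2.** *Assume (1.2), and let $F$ be holomorphic near a simple zero $x^\star$. If $x_0$ is sufficiently close to $x^\star$, then (TSNTM) with the slopes (3.2) is well defined, and its nodes stay within $O(|x_0-x^\star|)$ of $x^\star$. It either stops at $x^\star$ or converges to $x^\star$ with R-order at least $\rho$. If $F$, $x^\star$ and $x_0$ are real, then so are all slopes, except possibly when $\alpha\gamma=1\ne\alpha$.*

*Proof.* The construction is unaffected by affine changes of variable and by scaling of $F$. We may thus assume that $x^\star=0$, $F'(0)=1$, and that $F$ is holomorphic with $|F(t)-t|\le\varepsilon$ for $|t|\le4$, where $\varepsilon$ is as small as we wish. All divided differences of $F$ of order at least $2$ on the unit disc are then bounded by $\varepsilon$. Let $|x_0|\le\varepsilon$ and $R=|\mu|+1$. In this proof constants depend only on $\alpha,\gamma,s$. We keep the notation $a_n,S_n,\Omega_n,r_n$.

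We show by induction that $|z_n|\le R|x_n|$ and $|x_{n+1}|\le C\varepsilon|x_n|$. We also show that no unintended repetition of nodes occurs, so that $Q_n$ uses only the permitted values.

Write $x,\xi$ for $x_n,\xi_n$. We have

$$
F(t)-Q_n(t)=(t-x)^s\phi(t),\qquad\phi=\Omega_ng,\tag{3.3}
$$

where $|g|,|g'|\le\varepsilon$ on the unit disc. For $|t|\le1/2$ it follows that $|\phi(t)|\le\varepsilon$ and $|Q_n(t)-t|\le2\varepsilon$. Hence $Q_n'=1+O(\varepsilon)$ and $Q_n''=O(\varepsilon)$ for $|t|\le1/4$. By Rouché's theorem $Q_n$ has exactly one zero in $|t|<1/2$. This zero is $\xi$, and

$$
|\xi|\le2|Q_n(0)|\le2\varepsilon|x|^s|\Omega_n(0)|.\tag{3.4}
$$

By Lemma 2.1, applied to $Q_n$ with origin at $\xi$, equation (3.1) has the form

$$(r-\mu)(r-\nu)+O(\varepsilon|x|)=0\qquad(|r-\mu|\le1).$$

Rouché's theorem gives

$$
|\hat r_n-\mu|\le C|x|\quad\text{if }\mu\ne\nu,\qquad|\hat r_n-\mu|\le C|x|^{1/2}\quad\text{if }\mu=\nu.\tag{3.5}
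$$

For real data, $\xi$ is real by uniqueness. So is $\hat r_n$ when $\mu\ne\nu$, and $\hat r_n=0$ when $\mu=\nu=0$. This proves the last assertion of the theorem.

*Cases (A) and (B).* Put $T_n=S_n+sa_n$. Since $z_n=\xi$, (3.4) and (2.2) give

$$|z_n|,\ |x_{n+1}|\le C\varepsilon e^{-T_n}.$$

Both points are closer to $0$ than all earlier nodes, and they coincide only if $F(z_n)=0$. This completes the induction. It also gives $a_{n+1}\ge T_n$ and $T_{n+1}\ge(s+2)T_n$, which settles case (B).

In case (A), put $\tilde a_n=\min\{a_n,S_n\}$. By (2.2), $|x_{n+1}|\le C|z_n|(|r_n|+|x_n|)$, and $|r_n|\le e^{-S_n}$ by (3.4). Therefore

$$S_{n+1}\ge2S_n+2s\tilde a_n,\qquad\tilde a_{n+1}\ge S_n+(s+1)\tilde a_n.$$

So $V_n=S_n+(\rho-2)\tilde a_n$ satisfies $V_{n+1}\ge\rho V_n$ and $a_{n+1}\ge V_n$.

*Cases (C) and (D).* By construction, $x_{n+1}=\xi-\gamma A_n^{-1}(F-Q_n)(z_n)$. Also $\xi F[0,\xi]=(\xi-x)^s\phi(\xi)$. Hence

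$$
x_{n+1}=(\xi-x)^s\left\{\frac{\phi(\xi)}{F[0,\xi]}-c(1-\hat r_n)^{s+1}\,\frac{1-\xi/x}{F[0,x]}\,\phi(z_n)\right\}.\tag{3.6}
$$

In particular, $|x_{n+1}|\le C\varepsilon|x_n|$. By (3.4) and (3.5), $z_n/x_n$ is close to $\mu\notin\{0,1\}$. The new nodes are therefore distinct from each other and from the earlier ones, and the induction is complete.

Let $\Pi_n=\prod_{k<n}|x_k|^{s+1}$. For $n\ge1$ and $|t|\le R|x_n|$, (3.3) gives

$$|\phi(t)|\le C^n\Pi_n,\qquad|\phi'(t)|\le C^n\Pi_n/|x_{n-1}|.$$

In case (D) we obtain $|x_{n+1}|\le C^n|x_n|^s\Pi_n$. Lemma 3.1 applies with $m=(s,s+1,s+1,\dots)$, since $s+(s+1)/(\rho-1)=\rho$.

In case (C), by (2.1), the expression in braces in (3.6) has modulus at most

$$|\phi(\xi)-\phi(z_n)|+C^n\Pi_n\bigl(|\hat r_n-\mu|+|x|+|\xi/x|\bigr).$$

For $s\ge2$ we have $\mu\ne\nu$, so (3.4) and (3.5) give $|x_{n+1}|\le C^n|x_n|^{s+1}\Pi_n/|x_{n-1}|$. Lemma 3.1 applies with $m=(s+1,s,s+1,s+1,\dots)$, since $(s+1)\rho/(\rho-1)-1/\rho=\rho$.

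For $s=1$ the same estimates give

$$|x_{n+1}|\le C^n|x_n|\Pi_n\bigl(|x_n|^{1/2}+|x_n/x_{n-1}|+\Pi_n\bigr).$$

The three exponent sequences are $(\frac32,2,2,\dots)$, $(2,1,2,2,\dots)$ and $(1,4,4,\dots)$. Their sums $\sum m_k\rho^{-k}$ are $\rho=2.68\ldots$, $2.81\ldots$ and $3.37\ldots$, so Lemma 3.1 applies once more. ∎

## 4. Special cases and applications

Say that a rule has *local order at least $p$* if the following holds at every simple zero of an analytic function. Runs started sufficiently close to the zero stay in a prescribed neighbourhood of it. They either reach it, or $x_n$ and $z_n$ converge to it, with $x_n$ of R-order at least $p$.

**Corollary 4.1.** *Assume (1.2). For $\mathbb K=\mathbb C$, the highest local order of an $s$-rule is $\rho$. The same holds for $\mathbb K=\mathbb R$ unless $\alpha\gamma=1\ne\alpha$.*

*Proof.* Theorem 3.2 attains $\rho$. Conversely, take $F_0(t)=e^t-1$. With positive probability, the function (2.3) has a zero in the interior of $\mathcal D$ at which $F'F''\ne0$. Almost surely, Theorem 2.5 holds simultaneously for a countable dense set of starting data. Hence no rule has local order greater than $\rho$. ∎

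The first values of $\rho$ and of $EP=\rho^{1/(s+1)}$ are as follows.

| Case | $\rho$ for $s=1$ | $EP$ | $\rho$ for $s=2$ | $EP$ |
|---|---|---|---|---|
| (A) | $2+\sqrt2$ | 1.848 | $(5+\sqrt{17})/2$ | 1.658 |
| (B) | $3$ | 1.732 | $4$ | 1.587 |
| (C) | $(5+\sqrt{33})/4$ | 1.639 | $3.806\ldots$ | 1.561 |
| (D) | $1+\sqrt2$ | 1.554 | $(3+\sqrt{13})/2$ | 1.489 |

In case (A) we have $\rho<s+3$, and in the other cases $\rho\le s+2$. For $s\ge3$ the index is therefore at most $6^{1/4}<1.57$ in case (A), and at most $5^{1/4}<1.50$ otherwise.

**Application 4.2** ($\gamma=\alpha^{-2}$, $\alpha<1$). The parameters of [5] fall under case (C) for $s=2$ and under case (D) for every other $s$. Their index $\sqrt[3]3=1.442\ldots$ can thus be raised to $1.561\ldots$ by an $s$-rule, and no further. The secant index $1.618\ldots$ is out of reach. Dispensing with the derivative lowers the best index to $\sqrt{1+\sqrt2}=1.553\ldots$.

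**Application 4.3** ($\alpha=\gamma=1$). Over all parameters (1.2) and all $s$-rules, the highest index is $\sqrt{2+\sqrt2}$. It is attained for $s=1$ by

$$z_n=\xi_n,\qquad x_{n+1}=z_n-(x_n-z_n)\frac{F(z_n)}{F(x_n)}.$$

The order is $2+\sqrt2$, compared with $1+\sqrt2$ for the two-step method of [8], which also uses two values per step.

The next example shows that the exception in Corollary 4.1 is necessary.

**Example 4.4.** Let $\mathbb K=\mathbb R$, $\alpha\gamma=1\ne\alpha$ and $F(t)=e^t-1$. Then $\mu=\nu\in(0,1)$ and $\kappa=1/2$. Let $x_n>0$ and $z_n$ lie in a sufficiently small interval about $0$, and put $\theta=\frac12\min\{\mu,1-\mu\}$.

If $|r_n-\mu|\le\theta$, the first term in the braces of (2.2) is nonnegative, and the second is at least a positive multiple of $x_n$. If $|r_n-\mu|>\theta$, the second term $\kappa_nz_n(1-r_n)^2$ has modulus at most half the first. In both cases $x_{n+1}\ge\delta x_n^2$ with a fixed $\delta>0$. So no real rule has local order greater than $2$.

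Consequently, in real arithmetic some $s$-rule has a higher index than the secant method if and only if $\alpha=1$ or $\gamma=1$. In complex arithmetic the curve $\alpha\gamma=1$ must be added.

**Remark 4.5.** The scalar bounds limit any order asserted, with the same values, for all equations considered in [2]. We make no claim about a fixed space of higher dimension, or about slopes that use further evaluations at auxiliary points in every step. As in [2], the index counts evaluations only; the arithmetic in (3.1) is not charged.

## Appendix

*Proof of Lemma 2.2.* If a node leaves $\mathcal D$, replace it and all later nodes by $0$, and take the corresponding $H_j$ to be $1$. This does not affect the assertion. We have

$$d_j=F_0[w_0,\dots,w_j]+\varepsilon\sum_kv_{j,k}\zeta_k,$$

where $v_{j,k}$ is the divided difference of $t^k$ at $w_0,\dots,w_j$. The vector $v_j=(v_{j,k})_k\in\ell^2$ is determined by $d_0,\dots,d_{j-1}$.

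Orthonormalize these vectors successively. Conditioning on one Gaussian coordinate leaves the distribution of the orthogonal coordinates unchanged. By induction, given $d_0,\dots,d_{j-1}$, the variable $d_j$ is Gaussian with standard deviation

$$\varepsilon\operatorname{dist}\bigl(v_j,\operatorname{span}\{v_0,\dots,v_{j-1}\}\bigr).$$

The coefficient vector of $\omega_j$ has norm at most $2^j$. Its bilinear pairing with $v_i$ is $\omega_j[w_0,\dots,w_i]$, which is $0$ for $i<j$ and $1$ for $i=j$. The standard deviation is therefore at least $\varepsilon2^{-j}$.

For constant $H_j$ there is nothing to prove. Otherwise $d_j$ is almost surely not a root of $H_j$, and it lies within $\varepsilon4^{-j}$ of a root with conditional probability at most $(j+1)2^{-j}$. By the Borel–Cantelli lemma, its distance from the roots is almost surely at least $C^{-j-1}$ for all such $j$. Finally, $H_j'(d_j)/H_j(d_j)$ is the sum of $1/(d_j-t)$ over the roots $t$ of $H_j$. ∎

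*Proof of Lemma 2.4(c).* Write $S,M,a,b,x,\sigma$ for $S_n,M_n,a_n,b_n,x_n,r_n$. Since $n$ is a record, $a\ge n^2$ and $W_{n-1}\simeq S$. We must show that $W_{n+2}\preceq7S+10a$.

First, $a_{n+1}\preceq a$. This is clear if step $n$ is not contracting. If it is, then $M_{n+1}\simeq a$, and $n+1$ is not a record. Step $n+1$ is contracting, so parts (a), (b) and (2.4) give

$$
W_{n+2}\preceq3W_{n+1}\preceq3S+9a+3b,\qquad W_{n+2}\simeq W_{n+1}+2a_{n+2}\preceq2S+4a+2a_{n+2}.
$$

By the first estimate we may assume

$$
3b>4S+a+n^2.\tag{A.1}
$$

By the second, it suffices to prove $a_{n+2}\preceq2S+3a$. As $a\preceq S$, we may also assume $a_{n+2}\ge4a$.

From (A.1) and (2.4) we obtain

$$S\le2a-n^2+O(n),\qquad|\sigma|\le\min\{e^{-2S/3},|x|^{2/3}\}.$$

By (2.4) there is a constant $C_0$ such that

$$\eta:=C_0^n|x|e^{S/2}\ge\max\{|x|^{1/2},\,n|x|e^M\}.$$

Put $\delta=(|\sigma|+|x|)\eta$. The preceding bounds, with $S\ge n^2-O(n)$, show that $\eta\to0$ and $\delta=o(|x|)$.

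Label the roots so that $r_{n+1}$ is close to $\mu$. Here $\mu\ne\nu$, because $\alpha\gamma\ne1$. Formula (2.2), at steps $n$ and $n+1$, gives

$$
\frac{x_{n+1}}x=c\bigl(\mu\nu-(\mu+\nu)\sigma\bigr)+O(\delta),\qquad r_{n+1}=\mu-\frac{\mu(1-\mu)^2}{\mu-\nu}\,\kappa x_{n+1}+O(x^2).\tag{A.2}
$$

Let $y=z_{n+1}/x$, so that $y=c\mu^2\nu+O(\eta)$. Since $\Omega_{n+1}(t)=\Omega_n(t)(t-x)(t-\sigma x)$, formula (2.6) gives

$$
\sigma\Delta_{n+1}=\sigma-k_0(y-1)(1+O(\eta)),\qquad k_0=c^2(1-\mu)^2\mu^2\nu\ne0.\tag{A.3}
$$

By (2.5), $|x_{n+2}|\ge C^{-n}e^{-S}|x|^3|\sigma\Delta_{n+1}|$. It remains to prove

$$
|\sigma\Delta_{n+1}|\ge C^{-n}e^{-S}.\tag{A.4}
$$

If $c\mu^2\nu\ne1$, this is immediate from (A.3).

Suppose that $c\mu^2\nu=1$, so that $z_{n+1}$ nearly returns to $x_n$. Multiplying the expansions (A.2), we find

$$y-1=-\frac{\mu+\nu}{\mu\nu}\,\sigma-\frac{(1-\mu)^2}{\mu(\mu-\nu)}\,\kappa x+O(\delta).$$

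Hence

$$
\sigma\Delta_{n+1}=k_1\sigma+k_2\kappa x+O(\delta),\tag{A.5}
$$

where $k_1$ and $k_2\ne0$ depend only on the labelled pair $(\mu,\nu)$. If $|k_1\sigma+k_2\kappa x|\ge|k_2\kappa x|/2$, then (A.4) follows from $\delta=o(|x|)$ and $|x|\ge C^{-n}e^{-S}$.

Otherwise $k_1\ne0$, and $|\sigma|$ is comparable to $|x|$. Then $b=2a+O(1)$, and (A.1) gives $4S<5a$. Consequently,

$$
\delta\le C^n|x|^2e^{S/2}\le C^ne^{-S}e^{-n^2/8}.\tag{A.6}
$$

Put $\lambda=-k_2/k_1$. This number has at most two possible values, both independent of $F$. With $j$ the position of $z_n$, apply Lemma 2.2 to

$$H_j(d)=P_j(z_n)+d\,\omega_j(z_n)-\tfrac\lambda2P_j''(x_n)(z_n-x_n)^2.$$

Since $n$ is a record and $\sigma\to0$, we have $|H_j'|=|\omega_j(z_n)|\ge\frac12e^{-S}|x|$. Differentiating

$$F(t)-P_j(t)=\Omega_n(t)(t-x)F[w_0,\dots,w_{j-1},t]$$

twice at $x$, and using (2.4), we get

$$|F''(x)-P_j''(x)|\le C^ne^{M-S}\le C^ne^{-S/2}\le C^n\eta.$$

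It follows that

$$H_j(d_j)=F'(0)\,x\,\bigl(\sigma-\lambda\kappa x+O(C^n\delta)\bigr).$$

Lemma 2.2 and (A.6) now give $|\sigma-\lambda\kappa x|\ge C^{-n}e^{-S}$. The main term of (A.5) equals $k_1(\sigma-\lambda\kappa x)$, and its error term is negligible by (A.6). This proves (A.4). ∎

## Conclusion

For scalar analytic equations, and for slopes built from the values specified in Section 1, we have found the highest order of (TSNTM) for all parameters (1.2). The result holds in complex arithmetic, and in real arithmetic off the curve $\alpha\gamma=1\neq\alpha$. In this setting the efficiency index of the family can be raised to $\sqrt{2+\sqrt2}$ and no further. For the Ezquerro–Hernández parameters with $\alpha<1$ the limit is $1.561\ldots$, which is below the index of the secant method.
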